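\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Nest}{\textsc{NEST}}
\newcommand{\Snare}{\textsc{SNARE}}
\newcommand{\Trap}{\textsc{TRAP}}
\newcommand{\Cfin}{C_{\mathsf{fin}}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{\textbf{\Nest{}: Bounding Forks Without Giving Up Termination,\\ with an Asymptotically Tight Round--Branch Tradeoff}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coalition of $C<h$ players can split a single vote with quorum $h$ among $n$ players into at most $A=\floor{(n-C)/(h-C)}$ branches. \Snare{} builds its finalization on this bound. However, a single vote can deadlock, and voting again can create further branches. We ask how many branches are unavoidable when the protocol must terminate. We work in partially synchronous rounds with signatures and externally valid inputs, and require a decision whenever $h$ players, former deviators included, eventually communicate and follow the protocol.

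We present \Nest{} (\emph{Nested Exclusion for Set agreement with Termination}). For any $D\geq1$, it decides in $D$ rounds when a quorum starts synchronously with a common input, recovers in time independent of the length of the attack, and allows at most $A+\floor{A/D}$ branches. For $D>A$ this is the optimal number $A$. In particular, $k$-set agreement with $t<n-k$ Byzantine players is solvable in this model if and only if $n>2t+t/k$.

The tradeoff is asymptotically tight. For fixed $D$, every deterministic protocol that terminates in this sense and has a $D$-round good case admits $(1+1/D-o(1))A$ branches as $A$ and $h-C$ grow. For even $h-C$, attaining exactly $A$ branches takes $\Theta(A)$ rounds. In the $5f{+}1$ model, every such protocol with $D=1$ can be forked by $2f{+}1$ players, whereas $D=2$ gives safety against $3f$.
\end{abstract}

\section{Introduction}\label{sec:intro}

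The \Snare{} protocol of Ranchal-Pedrosa and Marsh~\cite{SNARE}, like its predecessor \Trap{}~\cite{TRAP}, prices an attack by the number of conflicting decisions, or \emph{branches}, that a coalition can obtain. It uses the bound of ZLB~\cite{ZLB}: if each correct player votes once and a decision takes $h$ of $n$ votes, a coalition of size $C<h$ obtains at most
\begin{equation}\label{eq:A}
A(C)=\left\lfloor\frac{n-C}{h-C}\right\rfloor
\end{equation}
branches. Ranchal-Pedrosa and Marsh point out that this bound does not survive view changes. They therefore treat the output of consensus as a \emph{predecision} and append a one-shot vote. For $n=5f{+}1$ and $h=4f{+}1$, that vote has one branch up to $60\%$ corruption and two up to $70\%$.

The difficulty is that the vote need not produce any branch. Suppose $f{+}1$ deviators leave the $4f$ correct players evenly divided between two predecisions. Neither value can then collect more than $3f{+}1$ votes, even if the whole coalition cooperates from that point on. The players must be able to vote again, and then~\eqref{eq:A} no longer applies. This raises two questions. Can a protocol that always recovers meet~\eqref{eq:A} across all of its views? If so, how many rounds must it add in the common case?

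The answer to the first question is yes. The usual locking argument is unavailable, because for $A(C)\geq2$ two quorums need not share a correct player. Our protocol instead places votes on the nodes of a tree and forbids voting for different values on one root-to-leaf path. From many decisions, made in arbitrary views, we extract many certificates on a single path. These behave as if they had been cast in one vote.

The answer to the second question is a tradeoff. With $D$ rounds in the common case, the optimal number of branches is asymptotically $(1+1/D)A(C)$. The lower bound interrupts many quorums at staggered rounds and then recombines their members. Each interrupted value is still decided, and some players are left over to decide new ones.

\subsection{Contributions}

All results are in the model of Section~\ref{sec:model}. (1)~We give a live, accountable protocol with a $D$-round good case and at most $A(C)+\floor{A(C)/D}$ branches. One instance achieves this for all $C<h$ at once, whatever the coalition's utilities (Theorems~\ref{thm:safety} and~\ref{thm:live}). (2)~We obtain the exact resilience of authenticated $k$-set agreement with external validity under partial synchrony, for any mix of Byzantine and crash faults (Corollary~\ref{cor:set}). (3)~We prove that the factor $1+1/D$ is asymptotically optimal among live deterministic protocols (Theorem~\ref{thm:tradeoff}). (4)~For even $h-C$, we prove that such protocols need $\Omega(A(C))$ rounds to attain $A(C)$ itself (Theorem~\ref{thm:linear}), and we find the exact number of rounds for the no-fork and double-spend regimes at $n=101$ (Section~\ref{sec:summary}). (5)~We show that a ledger with the same liveness property cannot in general meet~\eqref{eq:A} over its lifetime (Theorem~\ref{thm:ledger}).

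\section{Related Work}\label{sec:related}

\paragraph{Accountability and fork analysis.}
ZLB and Basilic~\cite{ZLB} count branches as a function of the voting threshold, and keep running by removing detected equivocators. An appended vote provides accountability in ABC~\cite{ABC} and higher safety thresholds in the work of Neu et al.~\cite{NSYT}. Bezerra and Kuznetsov~\cite{BK} give a tight bound on multiple spending in asset transfer, where conflicting requests need not be resolved. Lewis-Pye and Roughgarden~\cite{LR} bound the number of consistency violations under an additional timing assumption. Our slashing rule and our liveness notion are in the spirit of Casper's accountable safety and plausible liveness~\cite{Casper}.

\paragraph{Set agreement.}
Deciding at most $k$ values is Chaudhuri's $k$-set agreement~\cite{Cha}. The closest algorithm to ours is the $\mathit{Alpha}_k$ object of Bouzid and Travers~\cite{BT10}, which builds on Raynal and Travers~\cite{RT}. It handles crash faults when no $k{+}1$ quorums are pairwise disjoint. We take from it the idea that values advance through ordered positions, so that many decisions imply many disjoint quorums. Its $r$th ballot traverses $2^r$ positions. Our tree gives views of fixed length and tolerates Byzantine voters and leaders. Biely et al.~\cite{BRSSW} degrade consensus to set agreement in dynamic networks without Byzantine players, under an assumption on information flow.

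De Prisco et al.~\cite{DMR} study asynchronous Byzantine set agreement under several validity conditions, and Delporte-Gallet et al.~\cite{DFS} give authenticated synchronous algorithms. Bouzid, Imbs and Raynal~\cite{BIR} prove that $n>2t+t/k$ is necessary without signatures. The same partition argument gives necessity in our model, and our contribution is sufficiency. We make no claim about the signature-free problem.

\paragraph{Good-case latency.}
For a single decided value, the resilience lost by deciding after one vote is well understood~\cite{Lam,MA,ANRX}, and Orcaella~\cite{Orcaella} lets clients exchange further delays for safety. The case $D=1$ of Theorem~\ref{thm:small} is a version of these arguments. We know of no earlier good-case lower bound that grows with the permitted number of branches.

\section{Model}\label{sec:model}

There are $n$ players and a quorum size $h\leq n$. A coalition $B$ of $C<h$ players behaves arbitrarily. The others are \emph{correct}. Channels are authenticated and signatures are ideal. Protocols are deterministic.

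We use the basic round model of Dwork, Lynch and Stockmeyer~\cite{DLS}. In each round, every player sends messages, receives a subset of those sent to it in that round, and updates its state. The scheduler chooses the subsets, so a crash is a special case of message loss. With synchronized clocks and a delay bound $\Delta$ after GST, one obtains this model by discarding late messages.

Each player has an input, such as a predecision, from an infinite ordered set of \emph{valid} values. Anyone can check validity. A player following the protocol cannot invent a valid value: it can send or decide only its input or a value it has received. The coalition may use any valid values. Each player decides at most once, on a valid value, and keeps participating afterwards. The \emph{branches} of an execution are the distinct values decided by correct players.

\subsection{Termination and latency}

\begin{definition}[Stable set]
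A set $Q$ of at least $h$ players is \emph{stable from round $g$} if, from that round on, all messages within $Q$ are delivered and all members of $Q$ follow the protocol. A coalition member in $Q$ resumes from any state obtained by running the protocol on some input and on messages available to the coalition.
\end{definition}

\begin{definition}[Live and $D$-fast protocols]
A protocol is \emph{live} if every correct member of every stable set decides. For $D\geq1$, it is \emph{$D$-fast} if the members of any set of correct players that share an input and are stable from round~$1$ decide by round~$D$.
\end{definition}

Ordinary termination concerns only stable sets of correct players, so liveness implies it, and the two coincide for $C=0$. The stronger notion is needed once $C>n-h$, as in all of \Snare{}'s regimes above $20\%$. There no $h$ players are correct, and ordinary termination promises nothing. Liveness says that an abandoned attack cannot leave a permanent deadlock.

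\section{The \Nest{} Protocol}\label{sec:protocol}

The protocol has two parameters: the good-case latency $D\geq1$, and the largest value $k\geq1$ of $A(C)$ that it should handle. Since $A(C)\leq n-h+1$, the choice $k=n-h+1$ covers every $C<h$. Let $\ell=D+k-1$.

\subsection{Votes and tickets}

A \emph{node} is a sequence of at most $\ell+1$ nonnegative integers. The root is the empty sequence, and the children of $x$ are $x0,x1,\ldots$. Nodes of length $\ell+1$ are \emph{leaves}. Nodes of length $\ell$ are \emph{positions}. Nodes of equal length are ordered lexicographically. We write $x|_j$ for the prefix of length $j$, $x^+$ for $x$ with its last entry increased by one, and $\overline{x}$ for $x$ padded with zeros to a position. The nodes $z_j=0^j$, for $0\leq j\leq D$, form the \emph{spine}.

A \emph{vote} is a signed pair $(y,v)$ of a non-root node and a valid value. A \emph{certificate for $v$ at $y$} consists of such votes from $h$ players. Two votes \emph{conflict} if their values differ and one node is a prefix of the other, equality included. Conflicting votes by one player form a proof of fraud (PoF). This is the only slashing rule.

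\begin{definition}[Passing and tickets]
A valid value $v$ \emph{passes} a node $x$ if there is a certificate for $v$ at a child of $x$. In addition, every valid value passes $z_D$, with no evidence required. A \emph{ticket} for $(p,v)$, where $p$ is a position, contains $v$ and, for every $j$ with $p_j>0$, evidence that $v$ passes $p_1\cdots p_{j-1}(p_j-1)$.
\end{definition}

Thus a value may enter a subtree only after passing its left sibling. A decision requires passing the root.

\subsection{Protocol specification}

Each player holds one ticket, whose position we call the player's position. Algorithm~\ref{alg:nest} gives the protocol.

\paragraph{Opening view.}
Each player votes for its input at $z_D,z_{D-1},\ldots,z_1$, and continues for as long as it obtains certificates. This takes $D$ all-to-all rounds.

\paragraph{Later views.}
A rotating leader proposes the highest ticket it hears of, say at position $p$. Earlier votes may prevent the players from voting at the ancestors of $p$. They therefore step into the unused right sibling of $p$ and certify it, which passes the parent of $p$. They repeat this one level higher each time until they pass the root. A view lasts
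\[
\lambda=3+\sum_{j=1}^{\ell}(\ell-j+2)=2+\binom{D+k+1}{2}
\]
rounds. Views follow a fixed schedule, and a player that \emph{quits} a view is idle until the next one.

\begin{algorithm}[t]
\caption{\Nest{} for a player with input $v_{\mathrm{in}}$}
\label{alg:nest}
\small
\begin{algorithmic}[1]
\Procedure{Advance}{$u$}
  \State replace own ticket by one for $(\overline{u^+},v)$
\EndProcedure
\Procedure{Vote}{$y$} \Comment{one round}
  \State send the vote $(y,v)$ to all
  \State \textbf{if} $h$ such votes arrive \textbf{then} store the certificate
  \State \textbf{else} quit the view
\EndProcedure
\Procedure{Climb}{$y,x$} \Comment{$x$ is a prefix of $y$}
  \For{$u=y,\ \mathrm{parent}(y),\ \ldots,\ x$}
    \State \Call{Advance}{$u$}; \Call{Vote}{$u$}
  \EndFor
\EndProcedure
\Statex \textbf{View $0$:}
\State $v\gets v_{\mathrm{in}}$; take the ticket for $(0^\ell,v)$
\State \Call{Climb}{$z_D,z_1$}; \textbf{decide} $v$
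\Statex \textbf{View $r\geq1$, led by player $r\bmod n$:}
\State send own ticket to the leader \Comment{one round}
\State leader: send a highest known ticket to all \Comment{one round}
\State quit unless the leader sent a valid ticket, for some $(p,w)$, with $p\geq$ own position
\State adopt that ticket; $v\gets w$
\State \Call{Vote}{$p\,r$} \Comment{the $r$th child of $p$}
\For{$j=\ell,\ldots,1$}
  \State \Call{Advance}{$p|_j$}; $x\gets(p|_j)^+$
  \State \Call{Vote}{$\overline{x}\,r$}; \Call{Climb}{$\overline{x},x$}
\EndFor
\State \textbf{decide} $v$ if undecided
\end{algorithmic}
\end{algorithm}

\section{Finalization Thresholds}\label{sec:thresholds}

We first recall two standard arguments~\cite{DLS,BIR,ZLB} in the form we need. Call a set of certificates a \emph{chain} if their values are distinct and their nodes lie on one path from the root. For $a\geq2$, let $\Cfin(a)=\lceil(ah-n)/(a-1)\rceil$.

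\begin{lemma}[Counting]\label{lem:count}
A chain of $a\geq2$ certificates contains PoFs against at least $\Cfin(a)$ players. Moreover, $\Cfin(A(C)+1)>C$.
\end{lemma}
\begin{proof}
Suppose $E$ players sign at least two of the certificates. Each of them has cast conflicting votes. Counting signatures gives $ah\leq aE+(n-E)$, so $E\geq\Cfin(a)$. Finally, $\Cfin(a)\leq C$ is equivalent to $a(h-C)\leq n-C$, that is, to $a\leq A(C)$.
\end{proof}

\begin{lemma}[Partition attack]\label{lem:partition}
Every protocol with ordinary termination has an execution with $C$ deviators and $A(C)$ branches.
\end{lemma}
\begin{proof}
Choose $A(C)$ disjoint sets $X_i$ of $h-C$ correct players, with distinct inputs $v_i$. For each $i$, the coalition runs a separate copy of its players with input $v_i$, and $X_i$ communicates only within itself and with that copy. The members of $X_i$ cannot distinguish this from an execution in which $X_i\cup B$ is a stable set of correct players. So they decide, and the only value they know is $v_i$.
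\end{proof}

\section{Analysis}\label{sec:analysis}

We show that correct players are never framed, that many decisions yield a long chain, and that one stable view suffices to decide.

\subsection{Voting discipline}

Whenever a correct player calls $\textsc{Advance}(u)$, the node $u$ is a prefix of its position and it holds evidence that $v$ passes $u$. Indeed, either this is its first call, with $u=z_D$ and position $0^\ell$, or it has just obtained a certificate at a child of $u$ while its position lies in the subtree of $u$. Hence the new ticket can be built from the old one, and the position increases. Adopting the leader's ticket does not decrease the position either.

\begin{lemma}[Discipline]\label{lem:disc}
Consider a correct player.
\begin{enumerate}[label=(\roman*),leftmargin=1.8em]
\item When it votes $(y,v)$ at a non-leaf $y$, it holds evidence that $v$ passes $y$.
\item When it votes $(y,v)$ and $xc$ is a non-leaf prefix of $y$ with $c>0$, it holds evidence that $v$ passes $x(c-1)$.
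\item It never casts conflicting votes.
\end{enumerate}
\end{lemma}
\begin{proof}
A vote at a non-leaf $y$ directly follows $\textsc{Advance}(y)$, which gives~(i). Just before that call, the player held a ticket for $v$ whose position extends $y$. A vote at a leaf is cast while holding a ticket for $v$ at the parent of the leaf. These tickets give~(ii).

For~(iii), all votes within a view carry the same value. Suppose the player adopts position $p$ in view $r$. Since positions never decrease, each node $y'$ at which it voted in an earlier view is of one of two kinds:
\begin{itemize}[leftmargin=1.5em]
\item a leaf $p'r'$ with $p'\leq p$ and $r'<r$;
\item a non-leaf of some length $i$ with $y'<p|_i$.
\end{itemize}
In particular, $y'$ is neither $pr$ nor a prefix of $p$, so the new vote at $pr$ causes no conflict. Every other vote of view $r$ lies in the subtree of some $x=(p|_j)^+$. A conflict would require $y'$ to be a proper prefix of $x$ or to lie in the subtree of $x$. In the first case $y'$ is a prefix of $p$. In the second, $y'|_j=x>p|_j$. Both are impossible.
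\end{proof}

\subsection{Extracting a chain}

Fix a finite set $S$ of values, each with a certificate at a child of the root. In this subsection we consider only these certificates and those that correct players have held, and we interpret ``passes'' accordingly. Every certificate has a correct signer because $C<h$. Thus Lemma~\ref{lem:disc}(i) and~(ii) apply to each of them.

\begin{lemma}[No skipping]\label{lem:skip}
If $v$ has a certificate at a non-leaf $xc'$, then $v$ passes $xc$ for every $c\leq c'$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:disc}(i), $v$ passes $xc'$. Suppose $v$ passes $xc$ with $c>0$. Then $xc\neq z_D$, so $v$ has a certificate at a child of $xc$. By Lemma~\ref{lem:disc}(ii), $v$ passes $x(c-1)$.
\end{proof}

\begin{lemma}[Nesting]\label{lem:nest}
Let $x$ be a node and $U$ a set of values with $|x|+|U|\leq\ell+1$. Suppose each value in $U$ has a certificate at a child of $x$ outside the spine. Then there is a chain strictly below $x$ with one certificate for each value in $U$.
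\end{lemma}
\begin{proof}
We use induction on $|U|$. The claim is immediate for $|U|\leq1$. Otherwise the children of $x$ are not leaves. Let $c$ be least such that $xc$ is outside the spine and carries a certificate for some $w\in U$. By Lemma~\ref{lem:skip}, every value in $U\setminus\{w\}$ passes $xc$. As $xc\neq z_D$, each such value has a certificate at a child of $xc$, and these children are outside the spine. The induction hypothesis gives a chain for $U\setminus\{w\}$ strictly below $xc$. Add to it the certificate for $w$ at $xc$.
\end{proof}

The spine needs separate treatment because $z_D$ can be passed for free. We show that it suffices to discard the values belonging to any one of its $D$ levels.

\begin{theorem}[Accountable branch bound]\label{thm:safety}
Let $1\leq a\leq k$. If more than $a+\floor{a/D}$ values have certificates at children of the root, then these certificates and those held by correct players contain PoFs against at least $\Cfin(a+1)$ players. Consequently, if $A(C)\leq k$, every execution has at most $A(C)+\floor{A(C)/D}$ branches.
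\end{theorem}
\begin{proof}
Let $S$ consist of $a+\floor{a/D}+1$ such values. By Lemma~\ref{lem:count}, it is enough to find a chain of $a+1$ certificates. Every $v\in S$ passes $z_0$. Applying Lemma~\ref{lem:skip} repeatedly, $v$ passes $z_1,\ldots,z_{D-1}$ as well. So $v$ has a certificate at some child of $z_{j-1}$ for each $1\leq j\leq D$.

Let $S_j$ be the set of $v\in S$ for which $j$ is the least index with a certificate for $v$ at $z_j$. The sets $S_1,\ldots,S_D$ are disjoint. If they contain more than $a$ values in total, the spine itself carries the required chain.

Otherwise, some $j$ has $|S_j|\leq\floor{a/D}$. Choose $a+1$ values from $S\setminus S_j$. Those in $S_1\cup\dots\cup S_{j-1}$ have certificates at prefixes of $z_{j-1}$. Let $U$ be the rest. No value in $U$ has a certificate at $z_j$, so each has one at a child of $z_{j-1}$ outside the spine. Also,
\[
|z_{j-1}|+|U|\leq(D-1)+(k+1)=\ell+1 .
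\]
Lemma~\ref{lem:nest} gives a chain for $U$ below $z_{j-1}$. Together with the certificates at prefixes of $z_{j-1}$, it forms a chain of $a+1$ certificates.

For the last claim take $a=A(C)$. Every decided value has a certificate at a child of the root. More branches would therefore yield PoFs against $\Cfin(a+1)>C$ players, contradicting Lemma~\ref{lem:disc}(iii).
\end{proof}

The bound counts certificates, so it also covers decisions that the coalition shows only to external clients.

\subsection{Termination}

\begin{theorem}[Liveness]\label{thm:live}
\Nest{} is $D$-fast. If $Q$ is stable from round $g$, its correct members decide by round $g+(n-h+2)\lambda$.
\end{theorem}
\begin{proof}
A set that is stable from round~$1$ and has a common input casts identical votes in view~$0$, so it decides in round $D$.

Now consider a view $r\geq1$ that starts at or after round $g$ and whose leader is in $Q$. The leader receives the tickets of all members of $Q$ and proposes one at least as high. All members adopt it. The remaining votes of the view are determined by that ticket and $r$. Hence each member receives $h$ matching votes in every voting round, and decides. Some view $r\geq1$ starts in one of the rounds $g,\ldots,g+\lambda$, and any $n-h+1$ consecutive views include a leader in $Q$.
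\end{proof}

\begin{corollary}[Set agreement]\label{cor:set}
Suppose at most $t$ players are Byzantine, at most $c$ others crash, and $n-t>k$. Under partial synchrony, with signatures, external validity and ordinary termination, $k$-set agreement is solvable if and only if
\[
kn>(2k+1)t+(k+1)c .
\]
When it is solvable, $O((t+c+1)k^2)$ rounds after stabilization suffice.
\end{corollary}
\begin{proof}
Put $h=n-t-c$. The inequality is equivalent to $(k+1)(h-t)>n-t$. If it holds, then $t<h$ and $A(C)\leq k$ for all $C\leq t$. Apply Theorems~\ref{thm:safety} and~\ref{thm:live} with $D=k+1$.

If it fails, there are $k+1$ disjoint sets of $\max(1,h-t)$ players outside a coalition $B$ of size $t$. Each set, together with $B$, omits at most $t+c$ players and must be able to decide alone. The attack of Lemma~\ref{lem:partition} yields $k+1$ decisions in finite time, after which the network may stabilize.
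\end{proof}

For $k=1$ and $c=0$ this is the classical $n>3t$~\cite{DLS}. Allowing two branches raises the threshold to $t<2n/5$, and allowing three raises it to $t<3n/7$.

\section{The Round--Branch Tradeoff}\label{sec:lower}

In this section and the next, fix an arbitrary live, $D$-fast protocol and a coalition $B$ of size $C$. Write $A=A(C)$ and $q=h-C$. Any $q$ correct players form a quorum together with $B$.

\subsection{Interrupting and merging}

A \emph{group} $G$ is a set of correct players with a common input $v_G$. Groups considered together are disjoint and have distinct inputs. If $|G|\geq q$, its \emph{solo run} is the execution in which $G\cup B$ has input $v_G$, is stable from round~$1$, and hears nobody else. In this run all members decide $v_G$ by round $D$.

A member of $G$ is at \emph{level} $e$, for $0\leq e\leq D$, if it receives exactly its solo-run messages in rounds $1,\ldots,e$ and nothing in rounds $e+1,\ldots,D$. Its state after round $D$ is then determined. A level-$0$ state depends only on the player and its input, so level~$0$ makes sense for groups of any size.

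A \emph{merge at level $e<D$} is a set $R$ of at least $q$ players, drawn from several groups and all at level $e$. From round $D+1$ on, $R$ and a fresh copy of $B$ exchange all their messages and hear nobody else. The players of this copy have as input the least of the groups' values, and received nothing in the first $D$ rounds.

A merge can be realized by stopping the solo runs of its groups after round $e$. The set $R\cup B$ is then stable, so the members of $R$ decide. They know only the values of their groups. The \emph{winner} is the group whose value is decided by the lowest-numbered member of $R$. By determinism, the winner depends only on the states with which the merge begins.

\begin{definition}[Scheme]\label{def:scheme}
A \emph{scheme} is a family of groups, each with a \emph{height} in $\{0,\ldots,D\}$ and a nonempty subset called its \emph{head}, such that:
\begin{enumerate}[label=(\roman*),leftmargin=1.8em]
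\item groups of positive height have at least $q$ members, and groups of height $0$ equal their heads;
\item each group of height $e<D$ wins a merge at level $e$ that consists of its head and of non-head members of groups of height $e+1$;
\item these merges are pairwise disjoint.
\end{enumerate}
\end{definition}

\begin{lemma}[Realization]\label{lem:scheme}
Given schemes with disjoint players and distinct values, there is one execution in which the value of every group is decided by a correct player.
\end{lemma}
\begin{proof}
For each group $G$ of height $e\geq1$, the coalition runs a copy of itself with input $v_G$. The scheduler reproduces the solo run for $e-1$ rounds. All participants therefore send their solo-run messages in round $e$. These are delivered only to the head, and nothing else reaches $G$ through round $D$. Groups of height $0$ receive nothing.

Each head is now at the level equal to its group's height, and the other members are one level lower. Heads of height $D$ have decided their own values. The members of each merge are in the states that define its winner. Since the merges are disjoint, the coalition can run them all at once, with one copy of itself for each. This decides all remaining values.
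\end{proof}

A single group of height $D$ is a scheme, and it spends $q$ players on one branch. Larger schemes do better because groups of height $0$ may be small. The obstacle is that the protocol chooses the winners, by rules that may depend on the level, the values and the players' identities.

\subsection{The factor $1+1/D$ is optimal}

\begin{theorem}[Tradeoff]\label{thm:tradeoff}
For every $D\geq1$ and $\epsilon>0$ there is a $K$ such that, whenever $A\geq K$ and $h-C\geq K$, every live, $D$-fast protocol has an execution with $C$ deviators and at least $(1+1/D-\epsilon)A$ branches.
\end{theorem}
\begin{proof}
Fix integers $m\geq2$ and $L\geq1$, and put
\[
s=\lceil q/m\rceil,\qquad g=m(D+1)(L+D).
\]
We use groups of $ms$ players, each divided into pieces $1,\ldots,m$ of size $s$.

\emph{Step 1: making the winners predictable.}
Take an ordered list of $M$ groups. For any $m$ of them, any level $e<D$ and any $c\in\{1,\ldots,m\}$, their $c$th pieces form a merge at level $e$. Record the rank of its winner among the $m$ groups. Over all pairs $(e,c)$, this colors the $m$-subsets of the list with at most $m^{mD}$ colors.

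Ramsey's theorem~\cite{Ramsey} states that any coloring of the $m$-subsets of a large enough set, with a fixed number of colors, is constant on the $m$-subsets of some $g$-element set. So for a suitable $M=M(m,L,D)$ we obtain $g$ groups among which the winner's rank is a function $\rho(e,c)$ of the level and the piece number alone.

\emph{Step 2: building a scheme.}
There are exactly $g$ integer triples $(x,e,c)$ with
\[
0\leq e\leq D,\quad 1-e\leq x\leq L+e,\quad 1\leq c\leq m .
\]
Label the $g$ groups with these triples so that $x$ is nondecreasing along the list. Give group $(x,e,c)$ height $e$, and let its head be piece $c$.

For each $e<D$ and each $c$, choose signs $\delta_{e,c}(c')\in\{-1,+1\}$ for $c'\neq c$, exactly $\rho(e,c)-1$ of them negative. The merge of $(x,e,c)$ consists of the $c$th pieces of that group and of the $m-1$ groups
\[
\bigl(x+\delta_{e,c}(c'),\;e+1,\;c'\bigr),\qquad c'\neq c .
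\]
These groups exist, and their $c$th pieces are not their heads. Exactly $\rho(e,c)-1$ of them precede $(x,e,c)$ in the list, so $(x,e,c)$ wins.

The merges are disjoint. A head is used only in its own group's merge, and for $c\neq c'$, piece $c$ of $(x',e+1,c')$ can be used only in the merge of $(x'-\delta_{e,c}(c'),e,c)$. Finally, shrink each of the $mL$ groups of height $0$ to its head. This changes no level-$0$ state. The result is a scheme with $g$ values on $ms\,(g-(m-1)L)$ players.

\emph{Step 3: packing schemes.}
Repeat the construction with fresh values, as long as at least $Mms$ correct players belong to no scheme. We have $n-C\geq Aq$ and $ms\leq q+m$. Lemma~\ref{lem:scheme} therefore gives at least
\[
\gamma\left(\frac{Aq}{q+m}-M\right)\quad\text{branches, where }\gamma=\frac{g}{g-(m-1)L}.
\]
As $m$ and $L$ grow, $(m-1)L/g$ tends to $1/(D+1)$, so $\gamma$ tends to $1+1/D$. Fix $m$ and $L$ with $\gamma>1+1/D-\epsilon/2$. This fixes $M$, and the claim follows for all large enough $A$ and $q$.
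\end{proof}

\section{The Cost of the Exact Branch Bound}\label{sec:exact}

\Nest{} attains exactly $A$ branches with $A+1$ rounds. Theorem~\ref{thm:tradeoff} shows that no constant number of rounds suffices, but its use of Ramsey's theorem gives a weak growth rate. For even $q$ we now obtain the right order, using merges of two halves.

\subsection{Linearly many rounds are necessary}

\begin{lemma}[Paths through tournaments]\label{lem:path}
Let $T_0,\ldots,T_{D-1}$ be tournaments on a set $V$ with $|V|\geq1000(D+1)$. There are distinct $u_0,\ldots,u_D\in V$ with $u_e\to u_{e+1}$ in $T_e$ for all $e<D$.
\end{lemma}
\begin{proof}
Let $\eta=1/1000$. We first construct probability distributions $\mu_0,\ldots,\mu_D$ on $V$ with $\sum_e\mu_e(v)\leq\eta$ for every $v$, such that for $e<D$ and every $v$ in the support of $\mu_{e+1}$,
\begin{equation}\label{eq:dom}
\mu_e\{u:u\to v\text{ in }T_e\}\geq(1-\eta)/2 .
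\end{equation}
Given $\mu_0,\ldots,\mu_{e-1}$, let $P_e$ be the polytope of distributions $\nu$ with $\nu(v)\leq\eta-\sum_{i<e}\mu_i(v)$ for all $v$. It is nonempty because $\eta|V|-e\geq1$. For $e=D$ choose any member.

For $e<D$, let $W$ be the skew-symmetric matrix with $W_{uv}=1$ when $u\to v$ in $T_e$. By the minimax theorem, some $\mu_e\in P_e$ satisfies $\nu^{\top}W\mu_e\leq0$ for all $\nu\in P_e$. Put $\sigma=W\mu_e$. Since $\mu_e^{\top}\sigma=0$, some $u$ in the support of $\mu_e$ has $\sigma(u)\leq0$. Now let $v$ satisfy $\sum_{i\leq e}\mu_i(v)<\eta$, as every point in the support of $\mu_{e+1}$ must. Then $\sigma(v)\leq0$, since otherwise moving a little mass from $u$ to $v$ would give a $\nu\in P_e$ with $\nu^{\top}\sigma>0$. So the in-neighbors of $v$ carry at least as much mass as its out-neighbors. Together they carry at least $1-\eta$, which proves~\eqref{eq:dom}.

Next, draw independently for each $e$ a list $Y_e$ of nine independent samples from $\mu_e$. There are two kinds of bad event. The first, for $e<D$, is that some entry of $Y_{e+1}$ has no $T_e$-in-neighbor in $Y_e$. Its probability is at most $9((1+\eta)/2)^9<0.018$. The second, for $e\neq e'$, is that $Y_e$ and $Y_{e'}$ share an entry. For fixed $e$, these probabilities sum to at most
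\[
81\sum_v\mu_e(v)\sum_{e'\neq e}\mu_{e'}(v)\leq0.081 .
\]
Thus the probabilities of all bad events involving a given list sum to less than $0.117<1/8$. Each bad event involves two lists.

We apply the following form of the Lov\'asz local lemma~\cite{MR}. Suppose each of finitely many events has probability at most $1/8$ and is mutually independent of all the others, except for a set whose probabilities sum to at most $1/4$. Then with positive probability none occurs. Fix such an outcome, choose any $u_D\in Y_D$, and choose in-neighbors $u_{D-1}\in Y_{D-1},\ldots,u_0\in Y_0$ in turn. The lists are disjoint, so these vertices are distinct.
\end{proof}

\begin{theorem}[Linear lower bound]\label{thm:linear}
If $h-C$ is even and $A\geq1001(D+1)$, every live, $D$-fast protocol has an execution with $C$ deviators and more than $A$ branches.
\end{theorem}
\begin{proof}
Form $A$ groups of size $q$, each with halves numbered $0$ and $1$. For $e<D$, let $G\to G'$ in $T_e$ if $G$ wins the level-$e$ merge of their halves numbered $e\bmod2$. Lemma~\ref{lem:path} gives a path $G_0,\ldots,G_D$. Give $G_e$ height $e$, let its head be half $e\bmod2$, and shrink $G_0$ to its head. This is a scheme, and it releases $q/2$ players.

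At least $1000(D+1)$ groups remain, so a second path releases another $q/2$ players. The released players form one more group, with a fresh value. Treat this group and all unused groups as one-group schemes. By Lemma~\ref{lem:scheme}, all $A+1$ values are decided.
\end{proof}

\subsection{One and two rounds}

\begin{theorem}[Small cases]\label{thm:small}
Let $D\in\{1,2\}$, let $h-C$ be even, and suppose $n-C\geq(D+\frac12)(h-C)$. Every live, $D$-fast protocol has an execution with $C$ deviators and at least $D+1$ branches.
\end{theorem}
\begin{proof}
Choose $2D+1$ disjoint sets of $q/2$ correct players, and give $2D$ of them distinct inputs. Their pairwise level-$0$ merges define a tournament on $2D$ vertices, so some set $X$ beats at least $D$ others. Give $X$ height~$0$.

If $D=1$, let $X$ beat $Y$. Give the third set $Z$ the input of $Y$. The group $Y\cup Z$, with height $1$ and head $Z$, completes a scheme.

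If $D=2$, let $X$ beat $Y$ and $Y'$. Reassign the inputs of the other two sets $Z$ and $Z'$ to form groups $Y\cup Z$ and $Y'\cup Z'$. By symmetry, assume that $Y\cup Z$ wins the level-$1$ merge $Z\cup Z'$. Give it height $1$ and head $Z$, and give $Y'\cup Z'$ height $2$ and head $Y'$. With the merges $X\cup Y$ and $Z\cup Z'$, this is a scheme. In both cases apply Lemma~\ref{lem:scheme}.
\end{proof}

\section{Summary of Regimes}\label{sec:summary}

Table~\ref{tab:regimes} evaluates Theorem~\ref{thm:safety} on the running example of~\cite{SNARE}. Entries equal to $A(C)$ are optimal by Lemma~\ref{lem:partition}. The other two starred entries follow from Theorem~\ref{thm:small}, with $C=41$ for $D=1$ and $C=69$ for $D=2$. Hence a live protocol needs exactly two rounds to cover the whole no-fork regime, and exactly three to cover the whole double-spend regime.

\begin{table}[t]
\centering
\caption{Branch bounds of \Nest{} for $n=101$ and $h=81$. A star marks entries that we prove no live, $D$-fast protocol can lower over the whole range of $C$.}
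\label{tab:regimes}
\small
\begin{tabular}{@{}lccccc@{}}
\toprule
Coalition & $\max A(C)$ & $D{=}1$ & $D{=}2$ & $D{=}3$ & $D{=}4$\\
\midrule
$C\leq60$ & $1$ & $2^*$ & $1^*$ & $1^*$ & $1^*$\\
$C\leq70$ & $2$ & $4$ & $3^*$ & $2^*$ & $2^*$\\
$C\leq74$ & $3$ & $6$ & $4$ & $4$ & $3^*$\\
\bottomrule
\end{tabular}
\end{table}

\section{Correctness}\label{sec:correctness}

\begin{theorem}[Main]\label{thm:main}
Let $0\leq C<h\leq n$ and $A=A(C)$. Let $\beta_D$ be the least worst-case number of branches against $C$ deviators, over all live, $D$-fast protocols in the model of Section~\ref{sec:model}.
\begin{enumerate}[label=(\roman*),leftmargin=1.8em]
\item $A\leq\beta_D\leq A+\floor{A/D}$. One protocol meets the upper bound for all $C<h$.
\item For fixed $D$, $\beta_D/A\to1+1/D$ as $\min(A,h-C)\to\infty$.
\item If $h-C$ is even, the least $D$ with $\beta_D=A$ satisfies $A/1001-1<D\leq A+1$. It equals $A+1$ if, in addition, $A\in\{1,2\}$ and $n-C\geq(A+\frac12)(h-C)$.
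\end{enumerate}
\end{theorem}
\begin{proof}
Part~(i) combines Lemma~\ref{lem:partition} with Theorems~\ref{thm:safety} and~\ref{thm:live} for $k=n-h+1$. Part~(ii) follows from~(i) and Theorem~\ref{thm:tradeoff}. Part~(iii) follows from~(i) and Theorems~\ref{thm:linear} and~\ref{thm:small}, since a $1$-fast protocol is also $2$-fast.
\end{proof}

\section{Impact on Prior Work}\label{sec:impact}

\paragraph{One-round safety amplification.}
The simple finalization of~\cite[Algorithm~1]{SNARE} decides either on $4f{+}1$ matching hashes or by locally resolving two conflicting certificates. Quorum intersection covers only decisions of the first kind. Theorem~\ref{thm:small} with $C=2f{+}1$ shows that no fallback can close this gap if it is live and treats predecisions as opaque inputs: about $40\%$ of the players can force a fork. \Nest{} with $D=2$ restores safety against $3f$ deviators together with liveness.

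\paragraph{Finishing without the coalition.}
The removal of detected equivocators used in Basilic~\cite{ZLB} is compatible with our branch bound.

\begin{corollary}\label{cor:exposed}
Allow a certificate to contain a PoF against a player in place of that player's vote. Theorem~\ref{thm:safety} still holds. If the correct players eventually all communicate and hold PoFs against a common set $E$ with $n-C+|E|\geq h$, they decide with no help from the coalition.
\end{corollary}
\begin{proof}
Every certificate still contains a vote of a correct player. A player counted in two certificates of a chain still has a PoF against it in that chain. The safety proof uses nothing else about certificates. The proof of Theorem~\ref{thm:live} applies to any sufficiently late view with a correct leader, with the PoFs completing each certificate.
\end{proof}

In the $5f{+}1$ model, once $3f{+}1$ players are exposed, this condition holds for every $C\leq4f$. Termination with the optimal branch count thus extends beyond the ${\approx}73\%$ limit of the residual consensus in~\cite{SNARE}. The corollary does not select a unique reward recipient, and we make no claim about baiting equilibria.

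\section{Discussion}\label{sec:discussion}

\paragraph{Ledgers.}
Our upper bound concerns one decision. In a \emph{ledger}, players are handed fresh values over time and repeatedly finalize logs, possibly switching branches. Two logs conflict if neither is a prefix of the other. Call a ledger live if, whenever a set becomes stable and all its members are handed a value, some correct member finalizes a log containing it. The next argument adapts the use of Kneser graphs by Bouzid and Travers~\cite{BT13}.

\begin{theorem}[Ledgers]\label{thm:ledger}
If $2h-n\leq C<h$, every live ledger has an execution with $C$ deviators in which correct players finalize at least $n-2h+C+2$ pairwise conflicting logs.
\end{theorem}
\begin{proof}
We may assume that the number of such logs has a finite maximum $w$ over all executions. Fix a finite execution attaining it, with logs $\Lambda_1,\ldots,\Lambda_w$. For each set $X$ of $q=h-C$ correct players, extend the execution by isolating $X$ with a fresh copy of $B$ and handing them a new value $v_X$. Some member of $X$ finalizes a log $\Lambda_X$ containing $v_X$. This log is not a prefix of any $\Lambda_i$, so by maximality it extends some $\Lambda_i$. Color $X$ with $i$.

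If disjoint sets $X$ and $Y$ had the same color $i$, both extensions could run together. The logs $\Lambda_X$ and $\Lambda_Y$ conflict, since each contains a value that the other lacks. Replacing $\Lambda_i$ by these two would give $w+1$ conflicting logs. So disjoint sets have different colors. By Lov\'asz's theorem~\cite{Lov}, such a coloring of the $q$-subsets of a set of size $N\geq2q$ uses at least $N-2q+2$ colors. Take $N=n-C$.
\end{proof}

At $n=101$, $h=81$ and $C=70$, one decision can be held to two branches, while a live ledger can be driven to eleven.

\paragraph{Scope of the lower bounds.}
For $C=0$, our round lower bounds hold under ordinary termination, and so apply to set agreement with $n-h$ crashes. For $C>0$ they use liveness after the coalition resumes, as does Theorem~\ref{thm:ledger}. They do not cover protocols that may halt forever once too many players have been exposed. Corollary~\ref{cor:set} does not depend on this distinction.

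\paragraph{Open questions.}
We have not optimized the constant in Theorem~\ref{thm:linear}, and we do not know $\beta_D$ exactly for general finite parameters. It is also open whether recovery views need a number of rounds quadratic in $k$.

\section{Conclusion}\label{sec:conclusion}

The branch bound of a single vote can be enforced across arbitrarily many views, with accountability and without deadlock. This gives the threshold $n>2t+t/k$ for authenticated, partially synchronous set agreement with external validity. The price is good-case latency: among live deterministic protocols, $D$ rounds yield asymptotically $1+1/D$ times the single-vote number of branches, and $A(C)+1$ rounds remove the excess.

\begin{thebibliography}{99}
\small
\bibitem{SNARE} A.~Ranchal-Pedrosa and B.~Marsh. SNARE: A TRAP for rational players to solve Byzantine consensus in the $5f{+}1$ model. arXiv:2603.23458, 2026.
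\bibitem{TRAP} A.~Ranchal-Pedrosa and V.~Gramoli. TRAP: The bait of rational players to solve Byzantine consensus. In \emph{AsiaCCS}, 2022.
\bibitem{ZLB} A.~Ranchal-Pedrosa and V.~Gramoli. ZLB, a blockchain tolerating colluding majorities. arXiv:2305.02498, 2023.
\bibitem{ABC} P.~Civit, S.~Gilbert, V.~Gramoli, R.~Guerraoui, and J.~Komatovic. As easy as ABC: Optimal (A)ccountable (B)yzantine (C)onsensus is easy! In \emph{IPDPS}, 2022.
\bibitem{NSYT} J.~Neu, S.~Sridhar, L.~Yang, and D.~Tse. Optimal flexible consensus and its application to Ethereum. In \emph{IEEE S\&P}, 2024.
\bibitem{BK} J.~P. Bezerra and P.~Kuznetsov. A tight bound on multiple spending in decentralized cryptocurrencies. In \emph{OPODIS}, 2023.
\bibitem{LR} A.~Lewis-Pye and T.~Roughgarden. Beyond optimal fault tolerance. arXiv:2501.06044, 2025.
\bibitem{Casper} V.~Buterin and V.~Griffith. Casper the friendly finality gadget. arXiv:1710.09437, 2017.
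\bibitem{Cha} S.~Chaudhuri. More choices allow more faults: Set consensus problems in totally asynchronous systems. \emph{Inf.\ Comput.}, 105(1), 1993.
\bibitem{BT10} Z.~Bouzid and C.~Travers. (anti-$\Omega^x\times\Sigma_z$)-based $k$-set agreement algorithms. In \emph{OPODIS}, 2010.
\bibitem{RT} M.~Raynal and C.~Travers. In search of the holy grail: Looking for the weakest failure detector for wait-free set agreement. In \emph{OPODIS}, 2006.
\bibitem{BRSSW} M.~Biely, P.~Robinson, U.~Schmid, M.~Schwarz, and K.~Winkler. Gracefully degrading consensus and $k$-set agreement in directed dynamic networks. arXiv:1501.02716, 2015.
\bibitem{DMR} R.~De~Prisco, D.~Malkhi, and M.~Reiter. On $k$-set consensus problems in asynchronous systems. In \emph{PODC}, 1999.
\bibitem{DFS} C.~Delporte-Gallet, H.~Fauconnier, and M.~Safir. Some new results with $k$-set agreement. arXiv:2310.01976, 2023.
\bibitem{BIR} Z.~Bouzid, D.~Imbs, and M.~Raynal. A necessary condition for Byzantine $k$-set agreement. \emph{Inf.\ Process.\ Lett.}, 116(12), 2016.
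\bibitem{Lam} L.~Lamport. Lower bounds for asynchronous consensus. \emph{Distrib.\ Comput.}, 19(2), 2006.
\bibitem{MA} J.-P. Martin and L.~Alvisi. Fast Byzantine consensus. \emph{IEEE TDSC}, 3(3), 2006.
\bibitem{ANRX} I.~Abraham, K.~Nayak, L.~Ren, and Z.~Xiang. Good-case latency of Byzantine broadcast: A complete categorization. In \emph{PODC}, 2021.
\bibitem{Orcaella} L.~Kokoris-Kogias and A.~Sonnino. Orcaella: Hybrid fault tolerance with client-selectable finality latency. arXiv:2607.04789, 2026.
\bibitem{DLS} C.~Dwork, N.~Lynch, and L.~Stockmeyer. Consensus in the presence of partial synchrony. \emph{J.~ACM}, 35(2), 1988.
\bibitem{Ramsey} F.~P. Ramsey. On a problem of formal logic. \emph{Proc.\ London Math.\ Soc.}, 30, 1930.
\bibitem{MR} M.~Molloy and B.~Reed. \emph{Graph Colouring and the Probabilistic Method}. Springer, 2002.
\bibitem{BT13} Z.~Bouzid and C.~Travers. Parallel consensus is harder than set agreement in message passing. In \emph{ICDCS}, 2013.
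\bibitem{Lov} L.~Lov\'asz. Kneser's conjecture, chromatic number, and homotopy. \emph{J.~Combin.\ Theory Ser.~A}, 25(3), 1978.
\end{thebibliography}

\end{document}
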